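\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lam}{\lambda}
\newcommand{\lo}{\lambda_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fo}{f_\rho}
\newcommand{\ho}{\mathrm{ho}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\V}{\widehat{\mathcal{R}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of Tuning Regularized Kernel Methods for Prediction}
\author{Claude}
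\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reproducing kernel Hilbert space (RKHS) regression with a spectral regularization scheme
$g_\lam$, the balancing principle selects one parameter that is minimax optimal, up to powers of
$\log\log n$, in all norms between $L^2(\nu)$ and the RKHS. We ask whether such a parameter can
also predict as well as the best parameter for the distribution at hand. In general it cannot.
We find the exact trade-off between the remainder in a prediction oracle inequality and the rate
in each stronger norm. It depends on the order to which $tg_\lam(t)$ vanishes at zero, and it is
attained by hold-out with a tolerance. We also determine the exact worst-case rate of ordinary
hold-out in all these norms, which settles a question of M\"ucke in the negative. On the grid used
for balancing, hold-out with Tikhonov regularization or Landweber iteration misses the minimax
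RKHS rate for every smoothness and every polynomial eigenvalue decay, and its worst-case rate is
never better than $n^{-1/18}$.
\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

Let $\z=(X_i,Y_i)_{i\le n}$ be an i.i.d.\ sample from a distribution $\rho$ with input marginal
$\nu$, where
\[ Y_i=\fo(X_i)+\eps_i\,,\qquad \E[\eps_i\mid X_i]=0\,. \]
Let $\h$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1$, and put
$B=\E[K_X\otimes K_X]$ and $B_\x=\frac1n\sum_iK_{X_i}\otimes K_{X_i}$. We consider the spectral
estimators and their errors,
\[ f_\z^\lam=g_\lam(B_\x)\,\frac1n\sum_{i=1}^nY_iK_{X_i}\,,\qquad e_\lam=f_\z^\lam-\fo\,, \]
in the norms $\norm f_s=\norm{B^sf}_\h$, $s\in[0,\frac12]$. The endpoints are the RKHS norm,
written $\norm\cdot$, and the $L^2(\nu)$ or prediction norm, written $\norm\cdot_\nu$.

Fix $r>0$, $b>1$, $\beta\ge1$ and $R,\sigma,M>0$. The model class $\M$ consists of all $\rho$ with
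\begin{equation}\label{model}
\fo=B^rh,\quad \norm h\le R;\qquad \mu_j\le\beta j^{-b};\qquad
\E[\,|\eps|^k\mid X]\le\tfrac12k!\,\sigma^2M^{k-2}\quad(k\ge2),
\end{equation}
where $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of $B$. The effective dimension then satisfies
$\NN(\lam)=\Tr[B(B+\lam)^{-1}]\le C\lam^{-1/b}$. By \cite{BM}, the minimax rate in $\norm\cdot_s$ is
\[ a_n=\lo^{r+s}\,,\qquad \lo=n^{-b/(2br+b+1)}\,. \]

M\"ucke \cite{Mu} proved that one data-driven parameter, obtained by Lepskii balancing in
$L^2(\nu)$, attains $a_n$ for all $s$ at once, up to powers of $\log\log n$. She called this
property \emph{one for all}, and left open whether hold-out has it. Hold-out has a different
merit. It satisfies an oracle inequality for the \emph{actual} prediction error, which for a given
$\rho$ can be far below the minimax rate, whereas balancing competes with an upper bound for that
error. One would like to have both guarantees. This leads to a question that comes before the
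analysis of any particular rule:
\begin{quote}
\emph{Among the parameters that predict nearly best, is there one that is minimax optimal in the
stronger norms? If not, how much is lost?}
\end{quote}

An informal calculation for Tikhonov regularization shows the obstacle. Suppose that the noise
affects only the eigenvalues of order $\theta\ll\lam$, as may happen when only rare inputs have
noisy labels. There are about $\theta^{-1/b}$ such eigenvalues. They contribute
\[ v\approx n^{-1}\theta^{-1/b}(\theta/\lam)^2\quad\text{to }\norm{e_\lam}_\nu^2\,,
\qquad\text{but}\qquad v\,\theta^{2s-1}\quad\text{to }\norm{e_\lam}_s^2\,. \]
As long as $v$ is below the squared approximation error $\lam^{2r+1}$, prediction improves when
$\lam$ decreases, although the error in the stronger norm grows. We prove that this is the worst
that can happen to a best possible rule. Ordinary hold-out loses more, because it cannot detect
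differences of order $1/n$.

\medskip\noindent{\bf Contribution:}
\begin{enumerate}
\item We determine, up to constants, the best rate in $\norm\cdot_s$ that is compatible with a
prediction oracle inequality with a given remainder (Theorem \ref{thm:trade}). The lower bound
applies to every parameter choice, even one that knows $\rho$.
\item We determine, up to constants, the worst-case rate of hold-out in every norm $\norm\cdot_s$
(Theorem \ref{thm:ho}).
\item We show that infinite qualification does not remove the conflict, whereas a filter of
higher order at zero does. For $r\ge\frac12$ it suffices to apply the Landweber smoother twice.
\end{enumerate}

Section \ref{sec:sample} compares the sample error with its population counterpart. Section
\ref{sec:choice} states the main theorems, Section \ref{sec:ex} evaluates them in examples, and
Section \ref{sec:disc} relates them to earlier work. All proofs are in the Appendix.

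\section{Empirical Sample Error}\label{sec:sample}

Write $F_\lam(t)=tg_\lam(t)$. The following two assumptions are in force throughout.

\begin{assumption}[on the filter]\label{ass:filter}
There are $p\ge1$, called the \emph{order} of the filter, and $c_g,C_g>0$ such that for all
$\lam\in(0,1]$ and $t\in[0,1]$:
\begin{enumerate}
\item[(F1)] $F_\lam(t)\le1$, the map $\lam\mapsto F_\lam(t)$ is non-increasing, and
$c_g\big(\frac t{t+\lam}\big)^p\le F_\lam(t)\le C_g\big(\frac t{t+\lam}\big)^p$;
\item[(F2)] $g_\lam\in C^1[0,1]$ and $|g_\lam'(t)|\le C_g(t+\lam)^{-2}$;
\item[(F3)] $1-F_\lam(t)\le C_g\big(\frac\lam{t+\lam}\big)^{r+1/2}$.
\end{enumerate}
\end{assumption}

Condition (F3) is the usual qualification requirement. Tikhonov regularization,
$g_\lam(t)=(t+\lam)^{-1}$, satisfies the assumption with $p=1$ for $r\le\frac12$. Landweber
iteration, $F_\lam(t)=1-(1-t)^{\lceil1/\lam\rceil}$, satisfies it with $p=1$ for every $r$; here
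$|g_\lam'(t)|\le\min(\lceil1/\lam\rceil^2,t^{-2})$.

\begin{assumption}[on the grid]\label{ass:grid}
For fixed $q>1$ and $c_0>0$, the grid is $\Lambda=\{\lam_j=\lam_0q^j:0\le j\le m\}$, where $m$ is
maximal with $\lam_m\le1$, and $\lam_0=\lam_0(n)$ is deterministic with
$c_0n^{-b/(b+1)}\le\lam_0\le\lo$.
\end{assumption}

In \cite{Mu} the grid starts at the solution of $n\lam=\NN(\lam)$. For $\mu_j\asymp j^{-b}$ this
gives $\lam_0\asymp n^{-b/(b+1)}$, a case we call the \emph{balancing grid}.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $s$, on the
confidence level $\eta\in(0,1)$, and on the constants in \eqref{model} and in the two assumptions.
They do not depend on $n$ or $\rho$. All statements are for $n$ large enough, uniformly in
$\rho\in\M$.

With $\xi=\frac1n\sum_i\eps_iK_{X_i}$, we have $e_\lam=u_\lam-w_\lam$, where
\[ u_\lam=g_\lam(B_\x)\xi\,,\qquad w_\lam=(1-F_\lam(B_\x))\fo \]
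are the sample error and the approximation error. Put $u_\lam^\circ=g_\lam(B)\xi$. The usual bound
$\norm{u_\lam}_\nu^2\lesssim\NN(\lam)/n$ is too crude for our purpose, because in the critical
cases $u_\lam$ is much smaller. We need estimates at the parametric level.

\begin{prop}\label{prop:sample}
For every $\rho\in\M$, with probability at least $1-\eta$, for all $\lam,\lam'\in\Lambda$,
\[ \norm{(B+\lam)^{1/2}(u_\lam-u_\lam^\circ)}^2\le\frac Cn\,,\qquad
|\langle(B-B_\x)u_\lam,u_{\lam'}\rangle|\le\frac Cn\,. \]
\end{prop}

\begin{cor}\label{cor:mono}
On the same event, for all $\lam\le\lam'$ in $\Lambda$,
\[ \norm{u_\lam}_\nu^2-\norm{u_{\lam'}}_\nu^2\ \ge\ \norm{u_\lam-u_{\lam'}}_\nu^2-\frac Cn\,. \]
\end{cor}

\section{Efficient Parameter Choice}\label{sec:choice}

\begin{defi}
Let $A\ge1$ and $\Delta\ge0$. Given $\rho$ and $\z$, a parameter $\lam\in(0,1]$ is called
\emph{$(A,\Delta)$-efficient} if
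\[ \norm{e_\lam}_\nu^2\le A\Big(\min_{\lam'\in\Lambda}\norm{e_{\lam'}}_\nu^2+\Delta\Big)\,. \]
\end{defi}

\begin{defi}
Let $(X_i',Y_i')_{i\le n}$ be a second, independent sample from $\rho$, and let
$\V(\lam)=\frac1n\sum_i(Y_i'-f_\z^\lam(X_i'))^2$. The \emph{hold-out} choice $\hat\lam_\ho$ is any
minimizer of $\V$ on $\Lambda$. \emph{Hold-out with tolerance $\Delta$} is the choice
\[ \hat\lam_\Delta=\max\big\{\lam\in\Lambda:\ \V(\lam)\le\min\nolimits_\Lambda\V+\Delta\big\}\,. \]
\end{defi}

Our upper bounds hold for every kernel. For the lower bounds we need one condition.

\begin{assumption}[on the kernel]\label{ass:kernel}
There are inputs $\omega_1,\omega_2,\dots$ such that the $K_{\omega_j}$ are orthonormal.
\end{assumption}

This holds for every normalized, compactly supported, translation invariant kernel on
$\mathbb R^d$, and for the linear kernel on the unit ball of $\ell^2$. Let $\nu_b$ be the measure
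giving $\omega_j$ the mass $\pi_j=j^{-b}/\zeta(b)$, and let $\sigma_0=\min(\sigma,M)$. We prove the
lower bounds on each of two subclasses:
\begin{align*}
\M_{\rm reg}&=\{\rho\in\M:\ \nu=\nu_b\}\,,\\
\M_{\rm iid}&=\{\rho\in\M:\ \eps\sim N(0,\sigma_0^2),\text{ independent of }X\}\,.
\end{align*}
On $\M_{\rm reg}$ the marginal is known and $\mu_j=\pi_j$, so this class belongs to the regular
case of \cite{BM,Mu}.

\subsection{Main Results}

We begin with the two properties of the validation error on which the upper bounds rest. The
first is standard.

\begin{prop}\label{prop:val}
Put $\delta_j=\log(2+j)/n$ and $v_j=\lam_j^{2r+1}+\delta_j$. For every $\rho\in\M$, with
probability at least $1-\eta$, we have for all $\lam\in\Lambda$ and all $0\le j\le l\le m$
\begin{align}
\norm{e_\lam}_\nu^2&\le2\min_{\lam'\in\Lambda}\norm{e_{\lam'}}_\nu^2
 +2\big(\V(\lam)-\min\nolimits_\Lambda\V\big)+C\,\frac{\log\log n}n\,,\label{oracle}\\
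\V(\lam_j)-\V(\lam_l)&\ge\tfrac14\norm{u^\circ_{\lam_j}-u^\circ_{\lam_l}}_\nu^2-Cv_l\,.\label{key}
\end{align}
\end{prop}

The rates are described by the exponents
\begin{equation}\label{exponents}
\alpha=\frac{(1-2s)\,b}{2pb-1}\in[0,1)\,,\qquad \gamma=\alpha\,(2r+1+2p)-(2r+1)\,,\qquad
\gamma_+=\max(\gamma,0)\,.
\end{equation}

\begin{theo}\label{thm:trade}
Let $s\in[0,\frac12]$. Let $\Delta=\Delta_n\le\lo^{2r+1}$ satisfy $n\Delta/\log\log n\to\infty$,
and put
\[ \lam_\Delta=\max\big(\lam_0,\Delta^{1/(2r+1)}\big)\,,\qquad
a_{n,\Delta}^2=a_n^2\Big(\frac{\lo}{\lam_\Delta}\Big)^{\gamma_+}. \]
\begin{enumerate}
\item[(a)] For every $\rho\in\M$, with probability at least $1-\eta$, the parameter
$\hat\lam_\Delta$ is $(3,\Delta)$-efficient and $\norm{e_{\hat\lam_\Delta}}_s\le Ca_{n,\Delta}$.
\item[(b)] Let Assumption \ref{ass:kernel} hold and let $1\le A_n=o(\lo^{-(2r+1)})$. Each of
$\M_{\rm reg}$ and $\M_{\rm iid}$ contains distributions $\rho_n$ under which, with probability
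tending to one,
\[ \norm{e_\lam}_s\ge c\,A_n^{-p/(2r+1)}\,a_{n,\Delta}\qquad
\text{for every $(A_n,\Delta)$-efficient }\lam\in(0,1]\,. \]
\item[(c)] Let Assumption \ref{ass:kernel} hold, let $A\ge1$, and let $\tau_n\to\infty$
arbitrarily slowly. There is a single $\rho\in\M_{\rm reg}$ such that, along a subsequence of
sample sizes and with probability tending to one, every $(A,\Delta)$-efficient $\lam$ has
$\norm{e_\lam}_s\ge c\,a_{n,\Delta}/\tau_n$.
\end{enumerate}
\end{theo}

Suppose that $\lam_\Delta=o(\lo)$, so that the oracle inequality can give more than the minimax
prediction rate. Then, under Assumption \ref{ass:kernel}, efficiency is compatible with minimax
optimality in $\norm\cdot_s$ if and only if $\gamma\le0$, that is,
\begin{equation}\label{critical}
s\ \ge\ s_c:=\frac{(2r+1)(b+1)-4pbr}{2b\,(2r+1+2p)}\,.
\end{equation}

\subsection{Hold-Out is not One for All}

\begin{theo}\label{thm:ho}
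Let $s\in[0,\frac12]$ and put
\[ a_{n,\ho}^2=a_n^2\Big(\frac{\lo}{\lam_0}\Big)^{\gamma_+}+\frac1{n\lam_0^{2p\alpha}}\,. \]
\begin{enumerate}
\item[(a)] For every $\rho\in\M$, with probability at least $1-\eta$,
$\norm{e_{\hat\lam_\ho}}_s\le Ca_{n,\ho}$.
\item[(b)] Under Assumption \ref{ass:kernel}, for $\M'=\M_{\rm reg}$ and for $\M'=\M_{\rm iid}$,
\[ \liminf_{n\to\infty}\ \sup_{\rho\in\M'}\
\PP_\rho\big(\norm{e_{\hat\lam_\ho}}_s\ge c\,a_{n,\ho}\big)\ \ge\ \frac1{100}\,. \]
With $\gamma$ in place of $\gamma_+$, this lower bound requires neither (F2) nor (F3).
\end{enumerate}
\end{theo}

\section{Specific Examples}\label{sec:ex}

In this section the kernel satisfies Assumption \ref{ass:kernel}.

\medskip\noindent{\bf (1) Hold-out in the RKHS norm}

Take $p=1$, $s=0$ and the balancing grid, and put
\[ \chi=\frac{b-1}{(b+1)(2b-1)}\,. \]
Substitution gives $a_n^2(\lo/\lam_0)^\gamma\asymp n^{-2br\chi}$ and
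$n^{-1}\lam_0^{-2\alpha}\asymp n^{-\chi}$. Since $\chi<\frac1{b+2}$, we have
$\chi\min(1,2br)<\frac{2br}{2br+b+1}$, and the right side is the exponent of $a_n^{-2}$. Moreover
$\chi\le\frac19$, with equality at $b=2$. This proves:

\begin{cor}
On the balancing grid, the worst-case RKHS rate of hold-out is
\[ a_{n,\ho}\asymp n^{-\frac12\chi\min(1,2br)}\ \ge\ n^{-1/18} \]
for Landweber iteration with any $r>0$, and for Tikhonov regularization with $r\le\frac12$. For
Tikhonov regularization with $r>\frac12$ it is still a lower bound. For all $r>0$ and $b>1$ it is
polynomially slower than the minimax rate.
\end{cor}

\noindent{\bf (2) Arbitrary efficient rules}

Keep $p=1$ and the balancing grid, and let $\Delta=\log n/n$. By \eqref{critical}, efficiency
excludes minimax optimality in $\h$ exactly when
\[ r<\frac{b+1}{2(b-1)}\,. \]
This includes the whole range $r\le\frac12$ of Tikhonov regularization. For such $r$, apply
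Theorem \ref{thm:trade}(b) with $A_n$ a small power of $n$. It shows that any rule attaining
$n^{o(1)}a_n$ in $\h$ predicts polynomially worse than the best parameter for some distributions
in $\M_{\rm reg}$. This applies to the balancing principle and to any refinement of it. For $b=2$
and $r=\frac12$ we have $s_c=\frac18$, and the RKHS rates are as follows.
\begin{center}
\begin{tabular}{ccc}
minimax & best efficient rule & hold-out\\ \hline
\rule{0pt}{2.6ex}$n^{-1/5}$ & $(n\log n)^{-1/6}$ & $n^{-1/18}$
\end{tabular}
\end{center}

\noindent{\bf (3) Filters of higher order}

If $F_\lam$ satisfies Assumption \ref{ass:filter} with order one and $p$ is a positive integer,
then $F_\lam^p$ satisfies it with order $p$. Indeed $1-F_\lam^p\le p(1-F_\lam)$, and (F2) for
$g_\lam F_\lam^{p-1}$ follows from $g_\lam+|F_\lam'|\lesssim(t+\lam)^{-1}$. The resulting estimator
is computed by refitting the original method $p-1$ times to its own fitted values. By
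\eqref{critical}, the conflict disappears in all norms exactly when
\[ p\ \ge\ \frac{(2r+1)(b+1)}{4br}\,. \]
For $r\ge\frac12$ the right side is less than $2$, and $\lam_0=n^{-1/2}$ satisfies Assumption
\ref{ass:grid} for every $b>1$.

\begin{cor}
Use the squared Landweber filter, $\lam_0=n^{-1/2}$ and $\Delta=\log n/n$. The rule
$\hat\lam_\Delta$ then depends on no parameter of $\M$. For all $r\ge\frac12$, $b>1$ and
$s\in[0,\frac12]$, with probability at least $1-\eta$, it is $(3,\Delta)$-efficient and
$\norm{e_{\hat\lam_\Delta}}_s\le Ca_n$.
\end{cor}

\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item Adaptivity of hold-out in $L^2(\nu)$ is due to Caponnetto and Yao \cite{CY}, and
\eqref{oracle} is an inequality of the kind used there. The question about stronger norms is
raised in \cite{Mu}. Blanchard, Math\'e and M\"ucke \cite{BMM}, who made the balancing rule fully
data-driven, point out that many parameters might be good for prediction, and that hold-out need
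not pick the one that is also good for reconstruction. Theorem \ref{thm:ho} confirms and
quantifies this concern. Theorem \ref{thm:trade} shows that there is a second problem: when
prediction is compared with the oracle, no parameter need be good for both purposes.

\item The dependence of the optimal parameter on the loss was studied for fixed design by Wahba
and Wang \cite{WW} and by Lukas \cite{Lu}. There the prediction-optimal parameter can be
suboptimal in stronger norms when the target is too smooth for Tikhonov regularization. The loss
found here has another cause, since it occurs with infinite qualification and for rough targets.
The closest positive results concern Gaussian white noise. Li and Werner \cite{LW} show that
minimizing an unbiased estimate of the prediction risk is minimax optimal in the strong norm for
polynomial spectra. Blanchard, Hoffmann and Rei\ss\ \cite{BHR} transfer oracle inequalities from
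the weak to the strong norm under two-sided conditions on the spectrum. These results combine a
constant noise level with a regular spectrum. The class $\M_{\rm iid}$ has the first property and
$\M_{\rm reg}$ has the second, so neither suffices alone.

\item Several ingredients are borrowed. The two-sided bound in (F1) is condition R3 of \cite{BHR},
where it serves to control variances. Corollary \ref{cor:mono} is a random design version of an
inequality that is exact for ordered smoothers \cite{Kn,BHR}. The rule $\hat\lam_\Delta$ is a
variant, with a fixed tolerance, of the one-standard-error rule of \cite{BFOS}. The
Hilbert--Schmidt argument in Lemma \ref{lem:design} is classical. To our knowledge, the rates in
Theorems \ref{thm:trade} and \ref{thm:ho}, and the role of $p$ in \eqref{critical}, are new.

\item Our lower bounds are worst-case statements and use Assumption \ref{ass:kernel}. For a
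particular kernel and marginal, hold-out can do better. Theorem \ref{thm:ho} concerns hold-out
without refitting, while Theorem \ref{thm:trade}(b) covers any form of cross-validation that
satisfies an oracle inequality. We have not treated spectral cut-off, which violates (F1) and
(F2), or grids that extend below the order $n^{-b/(b+1)}$.
\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:sample}}

A bound holds \emph{with high probability} if, for every $\eta$, it holds outside an event of
probability $\eta$, with constants depending on $\eta$. Finitely many such bounds may be combined.
Write $B_\lam=B+\lam$, $\hat B_\lam=B_\x+\lam$, $\varphi_\lam(x)=B_\lam^{-1/2}K_x$ and
\[ E_{\lam\lam'}=B_{\lam'}^{-1/2}(B-B_\x)B_\lam^{-1/2}\,,\qquad
G_\lam=B_\lam^{1/2}g_\lam(B_\x)B_\lam^{1/2}\,,\qquad G_\lam^\circ=B_\lam g_\lam(B)\,. \]
We have $\norm{\varphi_\lam}^2\le1/\lam$, $\E\norm{\varphi_\lam(X)}^2=\NN(\lam)$ and
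$\NN(\lam_0)\lesssim n\lam_0$. Hence, for $\lam_0\le\lam\le\lam'$,
\begin{equation}\label{moment}
\E\norm{E_{\lam\lam'}}_\HS^2\le\frac1n\,\E\big[\norm{\varphi_\lam(X)}^2\norm{\varphi_{\lam'}(X)}^2\big]
\le\frac{\NN(\lam)}{n\lam'}\lesssim\frac{\lam_0}{\lam'}\,.
\end{equation}
By (F1),
\begin{equation}\label{gbound}
0\le g_\lam(t)\le C_g\,t^{p-1}(t+\lam)^{-p}\le C_g(t+\lam)^{-1}\,.
\end{equation}

\begin{lem}\label{lem:design}
There is an event $\Omega$ of high probability, determined by $\x=(X_1,\dots,X_n)$, on which
$\norm{B-B_\x}_\HS\lesssim n^{-1/2}$ and, for all $\lam\in[\lam_0,1]$ and $a\in[0,1]$,
\begin{gather}
\norm{B_\lam^{-a}\hat B_\lam^a}+\norm{\hat B_\lam^{-a}B_\lam^a}\lesssim1\,,\qquad
\norm{G_\lam}+\norm{G_\lam^\circ}\lesssim1\,,\label{equiv}\\
\norm{G_\lam-G_\lam^\circ}_\HS\lesssim\norm{E_{\lam\lam}}_\HS\,.\label{lip}
\end{gather}
\end{lem}

\begin{proof}
For $T\ge1$ we have
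$\E\norm{B_{T\lam_0}^{-1}(B-B_\x)}_\HS^2\le\NN(T\lam_0)/(nT\lam_0)\lesssim1/T$, and
$\E\norm{B-B_\x}_\HS^2\le1/n$. Take $T$ large and let $\Omega$ be the event that
$\norm{B_{T\lam_0}^{-1}(B-B_\x)}\le\frac12$ and $\norm{B-B_\x}_\HS^2\le T/n$. On $\Omega$, for
$\lam\ge\lam_0$, the operator $B_{T\lam}^{-1}\hat B_{T\lam}=I-B_{T\lam}^{-1}(B-B_\x)$ and its
inverse have norm at most $2$. Thus $B_\lam^{-1}\hat B_\lam$ and its inverse have norm at most
$2T$. Proposition \ref{prop:cordes} and \eqref{gbound} give \eqref{equiv}.

Let $(\psi_i)$ and $(\hat\psi_k)$ be orthonormal eigenbases of $B$ and $B_\x$, with eigenvalues
$t_i$ and $\hat t_k$. For any bounded function $g$,
\begin{equation}\label{entries}
\langle(g(B_\x)-g(B))\psi_i,\hat\psi_k\rangle=(g(\hat t_k)-g(t_i))\langle\psi_i,\hat\psi_k\rangle\,.
\end{equation}
By (F2), $|g_\lam(\hat t)-g_\lam(t)|\le C_g|\hat t-t|/((\hat t+\lam)(t+\lam))$. Summing squared
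matrix entries, we obtain
\[ \norm{\hat B_\lam^{1/2}(g_\lam(B_\x)-g_\lam(B))B_\lam^{1/2}}_\HS
\le C_g\norm{\hat B_\lam^{-1/2}(B_\x-B)B_\lam^{-1/2}}_\HS\,. \]
Now \eqref{lip} follows from \eqref{equiv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Let $\sigma^2(x)=\E[\eps^2\mid X=x]$. Given $\x$, the vector $\xi$ has covariance $\Sigma_\x/n$,
where $\Sigma_\x=\frac1n\sum_i\sigma^2(X_i)K_{X_i}\otimes K_{X_i}\le\sigma^2B_\x$. Since
$B_\lam^{1/2}(u_\lam-u_\lam^\circ)=(G_\lam-G_\lam^\circ)B_\lam^{-1/2}\xi$, Lemma \ref{lem:design}
and \eqref{moment} give
\[ \E\big[1_\Omega\norm{B_\lam^{1/2}(u_\lam-u_\lam^\circ)}^2\big]
\lesssim\frac1n\E\norm{E_{\lam\lam}}_\HS^2\lesssim\frac{\lam_0}{n\lam}\,. \]
Summation over $\Lambda$ and Markov's inequality prove the first claim.

For the second, let $\lam\le\lam'$ and abbreviate $E=E_{\lam\lam'}$, $W=G_{\lam'}EG_\lam$,
$\varphi_i=\varphi_\lam(X_i)$ and $\varphi_i'=\varphi_{\lam'}(X_i)$. Then
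\[ Q:=\langle(B-B_\x)u_\lam,u_{\lam'}\rangle
=\frac1{n^2}\sum_{i,k}\eps_i\eps_k\langle W\varphi_i,\varphi_k'\rangle\,. \]
Given $\x$, the $\eps_i$ are independent and centered, with bounded fourth moments. On $\Omega$ the
operators $\frac1n\sum\varphi_i\otimes\varphi_i$ and $\frac1n\sum\varphi_i'\otimes\varphi_i'$ have
bounded norm by \eqref{equiv}. Hence, on $\Omega$,
\[ \mathrm{Var}(Q\mid\x)\lesssim n^{-4}\sum_{i,k}\langle W\varphi_i,\varphi_k'\rangle^2
\lesssim n^{-2}\norm W_\HS^2\lesssim n^{-2}\norm E_\HS^2\,. \]
Put $S_\x=B_\lam^{-1/2}\Sigma_\x B_{\lam'}^{-1/2}$, $S=\E S_\x$ and
$D=G_\lam^\circ SG_{\lam'}^\circ$. The operators $S$ and $D$ are deterministic with bounded norm,
and $\norm{S_\x}\lesssim1$ on $\Omega$. The conditional mean of $Q$ satisfies
\[ n\,\E[Q\mid\x]=\Tr[WS_\x]=\Tr[ED]+\Tr\big[E\,(G_\lam S_\x G_{\lam'}-D)\big]\,. \]
Up to sign, $\Tr[ED]$ is the centered average of the i.i.d.\ variables
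$\langle D\varphi_i',\varphi_i\rangle$. Its second moment is therefore $\lesssim\lam_0/\lam'$, by
\eqref{moment}. On $\Omega$, \eqref{lip} bounds the absolute value of the last trace by
\[ C\norm E_\HS\big(\norm{E_{\lam\lam}}_\HS+\norm{E_{\lam'\lam'}}_\HS+\norm{S_\x-S}_\HS\big)\,. \]
Each term in the bracket has bounded second moment, by the calculation in \eqref{moment}. The
Cauchy--Schwarz inequality now gives $\E[1_\Omega|Q|]\lesssim n^{-1}(\lam_0/\lam')^{1/2}$. The sum
over all pairs is $\lesssim n^{-1}\sum_l(l+1)q^{-l/2}\lesssim n^{-1}$, and Markov's inequality
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
By (F1), $t\,(g_\lam-g_{\lam'})(t)\,g_{\lam'}(t)\ge0$, so
$\langle B_\x(u_\lam-u_{\lam'}),u_{\lam'}\rangle\ge0$. Proposition \ref{prop:sample} gives
$\langle u_\lam-u_{\lam'},u_{\lam'}\rangle_\nu\ge-2C/n$. Expand
$\norm{(u_\lam-u_{\lam'})+u_{\lam'}}_\nu^2$.
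\end{proof}

\section{Proofs of Section \ref{sec:choice}}

Let $P_\theta=1_{[0,\theta]}(B)$, and define
\[ \theta(\lam,v)=(nv\lam^{2p})^{b/(2pb-1)}\,,\qquad
\Phi(\lam,v)=v\,\theta(\lam,v)^{2s-1}=v^{1-\alpha}(n\lam^{2p})^{-\alpha}\,. \]
The function $\Phi$ is increasing and subadditive in $v$. Since $n\lo^{2r+1}=\lo^{-1/b}$,
\begin{equation}\label{phi}
\Phi(\lam,\lam^{2r+1})=a_n^2(\lo/\lam)^\gamma\,,\qquad \Phi(\lam,1/n)=n^{-1}\lam^{-2p\alpha}\,.
\end{equation}
With $\chi>0$ as in Section \ref{sec:ex}, we have $\lam_0^{2b/(2b-1)}\gtrsim n^{\chi-1}$. Therefore
\begin{equation}\label{range}
n^{\chi-1}\lesssim\theta(\lam,v)\le2\lam\qquad\text{if }\lam\in[\lam_0,1]
\text{ and }\tfrac12\le nv\le2\lam^{-1/b}\,.
\end{equation}

\subsection{Upper bounds}

\begin{lem}\label{lem:noise}
With high probability, for all $\theta\in[1/n,1]$ and $\lam\in\Lambda$,
\begin{equation}\label{noise}
\norm{B_\theta^{-1/2}\xi}^2\lesssim\theta^{-1/b}/n\,,\qquad
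\norm{B_\lam^{1/2}u_\lam}^2\lesssim\lam^{-1/b}/n\,.
\end{equation}
\end{lem}

\begin{proof}
Put $U_i=\eps_i\varphi_\theta(X_i)$. The variable
$\norm{\sum_iU_i}^2=n^2\norm{B_\theta^{-1/2}\xi}^2$ has mean at most $n\sigma^2\NN(\theta)$. Its
variance is at most
\[ n\,\E\norm{U_1}^4+2n^2\norm{\E[U_1\otimes U_1]}_\HS^2
\lesssim n\NN(\theta)/\theta+n^2\NN(\theta)\lesssim n^2\theta^{-1/b}\,. \]
For large $T$, Chebyshev's inequality gives
$\PP(n\norm{B_\theta^{-1/2}\xi}^2>T\theta^{-1/b})\lesssim\theta^{1/b}/T^2$. Sum over
$\theta=2^l/n\le1$, and use monotonicity for intermediate $\theta$. The second bound follows from
$B_\lam^{1/2}u_\lam=G_\lam B_\lam^{-1/2}\xi$ and \eqref{equiv}.
\end{proof}

\begin{lem}\label{lem:bias}
On $\Omega$, for all $\lam\in\Lambda$,
\[ \norm{B_\lam^{1/2}w_\lam}\lesssim\lam^{1/2}(\lam^r+n^{-1/2})\,,\qquad
\norm{P_{\lo}w_\lam}\lesssim\lo^r\,. \]
\end{lem}

\begin{proof}
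There are operators with $\norm{A_i}\lesssim1$ and $\norm{D_i}\lesssim n^{-1/2}$ such that
\[ B^r=\hat B_{\lam_0}^rA_1+D_1\,,\qquad \hat B_{\lam_0}^r=B_{\lam_0}^rA_2+D_2\,. \]
For $r\le1$ this follows from \eqref{equiv}, with $D_i=0$. For $r>1$ the function $(t+\lam_0)^r$ is
Lipschitz on $[0,1]$. Then \eqref{entries} gives
$\norm{\hat B_{\lam_0}^r-B_{\lam_0}^r}_\HS\lesssim n^{-1/2}$, and we take
$A_1=B_{\lam_0}^{-r}B^r$ and $A_2=I$. Consequently
\[ w_\lam=\hat B_{\lam_0}^r(1-F_\lam(B_\x))A_1h+(1-F_\lam(B_\x))D_1h\,. \]
The first claim follows from (F3) and \eqref{equiv}. Furthermore $w_\lam=B_{\lam_0}^rh'+h''$, with
$\norm{h'}\lesssim1$ and $\norm{h''}\lesssim n^{-1/2}\le\lo^r$. Since $\lam_0\le\lo$, the second
claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:val}]
Write $e_j,u_j,u_j^\circ,w_j$ for the values at $\lam_j$. We work on the events of Proposition
\ref{prop:sample} and of the preceding lemmas. There $\norm{w_j}_\nu^2\lesssim v_j$,
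$\norm{w_j}\le R$ and $\norm{u_j}^2\lesssim\lam_0^{-1-1/b}/n\lesssim1$. In particular the
functions $e_j$ are uniformly bounded.

We have $\langle u_j,w_j\rangle_\nu=\frac1n\sum_i\eps_ih_j(X_i)$, where
$h_j=g_{\lam_j}(B_\x)Bw_j$ depends only on $\x$. On $\Omega$, \eqref{gbound} and \eqref{equiv} give
$\norm{h_j}\lesssim1$ and $\frac1n\sum_ih_j(X_i)^2\lesssim\norm{w_j}_\nu^2$. Apply Proposition
\ref{prop:bern} conditionally on $\x$, with $y=T\log(2+j)$ and $T$ large. A union bound shows that,
with high probability, $|\langle u_j,w_j\rangle_\nu|\lesssim\sqrt{v_j\delta_j}+\delta_j$ for all
$j$. Hence
\begin{equation}\label{cross}
\big|\,\norm{e_j}_\nu^2-\norm{u_j}_\nu^2\,\big|\lesssim v_j\,.
\end{equation}

Given $\z$, the difference $\V(\lam_j)-\V(\lam_l)$ is an average of i.i.d.\ copies of
\[ (e_j-e_l)(X')\,\big((e_j+e_l)(X')-2\eps'\big)\,. \]
This variable has mean $\norm{e_j}_\nu^2-\norm{e_l}_\nu^2$. For $k\ge2$, its $k$-th absolute moment
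is at most $k!\,C^k\norm{e_j-e_l}_\nu^2$. Apply Proposition \ref{prop:bern} with $y=T\log(2+l)$.
With high probability, for all $j\le l$,
\begin{equation}\label{valid}
\big|\V(\lam_j)-\V(\lam_l)-\norm{e_j}_\nu^2+\norm{e_l}_\nu^2\big|
\le C\norm{e_j-e_l}_\nu\sqrt{\delta_l}+C\delta_l\,.
\end{equation}
The right side is at most $\frac13(\norm{e_j}_\nu^2+\norm{e_l}_\nu^2)+C\delta_m$. As
$m\lesssim\log n$, this gives \eqref{oracle}. The right side is also at most
$\frac12\norm{u_j-u_l}_\nu^2+Cv_l$. With \eqref{cross} and Corollary \ref{cor:mono} we obtain
\[ \V(\lam_j)-\V(\lam_l)\ge\tfrac12\norm{u_j-u_l}_\nu^2-Cv_l\,. \]
Finally, $\norm{u_j^\circ-u_l^\circ}_\nu^2\le2\norm{u_j-u_l}_\nu^2+C/n$ by Proposition
\ref{prop:sample}, which gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:trade}(a) and \ref{thm:ho}(a)]
We work on the intersection of all the events above. Let $\lam_j$ be the selected parameter, and
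put $\Delta=0$ in the case of hold-out. Both rules satisfy
\begin{equation}\label{select}
\V(\lam_j)\le\min\nolimits_\Lambda\V+\Delta\,,\qquad
\V(\lam_j)\le\V(\lam_l)\quad\text{for all }l\ge j\,.
\end{equation}
Efficiency of $\hat\lam_\Delta$ follows from \eqref{oracle}. At a grid point in $[\lo,q\lo]$,
Lemmas \ref{lem:noise} and \ref{lem:bias} bound the squared prediction error by $C\lo^{2r+1}$. Thus
\eqref{oracle} gives $\norm{e_j}_\nu^2\lesssim\lo^{2r+1}$, which settles $s=\frac12$. Now let
$s<\frac12$.

\medskip\noindent{\bf Case 1:} $\lam_j>\lo$.
By \eqref{noise}, $\norm{u_j}^2\lesssim\lo^{-1-1/b}/n=\lo^{2r}$. Together with Lemma
\ref{lem:bias}, this gives
\[ \norm{e_j}_s^2\le\lo^{2s}\norm{P_{\lo}e_j}^2+\lo^{2s-1}\norm{e_j}_\nu^2\lesssim a_n^2\,. \]

\noindent{\bf Case 2:} $\lam_j\le\lo$.
Let $j_*$ be the last index with $\lam_{j_*}\le\lo$. Fix an integer $d\ge1$ with
$C_gq^{-dp}\le c_g2^{-p-1}$; for large $n$ we have $j_*+d\le m$. For $j\le l\le j_*$ and
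$t\le\lam_l$, (F1) gives $F_{\lam_{l+d}}(t)\le\frac12F_{\lam_l}(t)\le\frac12F_{\lam_j}(t)$. By
\eqref{key} and \eqref{select},
\begin{equation}\label{local}
\norm{P_{\lam_l}u_j^\circ}_\nu^2\le4\norm{u_j^\circ-u_{l+d}^\circ}_\nu^2\lesssim v_{l+d}\lesssim v_l
\qquad(j\le l\le j_*)\,.
\end{equation}
Put $\theta=\theta(\lam_j,v_j)$. We have $\frac12\le nv_j\le2\lam_j^{-1/b}$, so
$1/n\le\theta\le2\lam_j$ by \eqref{range}. We bound $\norm{u_j^\circ}_s^2$ on four parts that cover
the spectrum of $B$.
\begin{itemize}
\item On $[0,\theta]$, \eqref{gbound} gives
$t^{2s}g_{\lam_j}(t)^2(t+\theta)\lesssim\theta^{2s+2p-1}\lam_j^{-2p}$. By \eqref{noise}, the
contribution is $\lesssim\theta^{2s-1}\theta^{2p-1/b}/(n\lam_j^{2p})=\theta^{2s-1}v_j$.
\item On $(\theta,\lam_j]$, the contribution is $\lesssim\theta^{2s-1}v_j$, by \eqref{local} with
$l=j$.
\item On $(\lam_j,\lam_{j_*}]$, apply \eqref{local} to each band $(\lam_{l-1},\lam_l]$. Since
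$r>0$ and $s<\frac12$, the contribution is
$\lesssim\sum_{l=j+1}^{j_*}\lam_l^{2s-1}v_l\lesssim a_n^2+\lam_j^{2s-1}\delta_j$.
\item On $(\lam_{j_*},1]$, we have $t^{2s}g_{\lam_j}(t)^2(t+\lam_{j_*})\lesssim\lam_{j_*}^{2s-1}$.
By \eqref{noise}, the contribution is $\lesssim\lam_{j_*}^{2s-1-1/b}/n\lesssim a_n^2$.
\end{itemize}
Moreover, $\norm{u_j-u_j^\circ}_s^2\lesssim\lam_j^{2s-1}/n$ by Proposition \ref{prop:sample}, and
$\norm{w_j}_s\lesssim a_n$ by Lemma \ref{lem:bias}. Using $\theta\le2\lam_j$, we conclude that
\begin{equation}\label{master}
\norm{e_j}_s^2\lesssim a_n^2+\Phi(\lam_j,v_j)\,.
\end{equation}

For hold-out, subadditivity, \eqref{phi} and $\alpha>0$ give
\[ \Phi(\lam_j,v_j)\le a_n^2(\lo/\lam_j)^\gamma
+n^{-1}\lam_0^{-2p\alpha}\,q^{-2p\alpha j}\log^{1-\alpha}(2+j)\lesssim a_{n,\ho}^2\,. \]
For $\hat\lam_\Delta$, let $\lam_i$ minimize $\V$, so that $i\le j$. Maximality of $j$ and
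\eqref{key} give
\[ \Delta<\V(\lam_{j+1})-\V(\lam_i)\le Cv_{j+1}\,. \]
Since $\delta_m=o(\Delta)$, it follows that $\lam_j^{2r+1}\gtrsim\Delta\ge\delta_j$. Hence
$\lam_j\gtrsim\lam_\Delta$ and $v_j\lesssim\lam_j^{2r+1}$. By \eqref{phi}, the right side of
\eqref{master} is $\lesssim a_{n,\Delta}^2$.
\end{proof}

\subsection{Lower bounds}

All lower bounds use one construction. Its parameters are $\lam\in[\lam_0,\lo]$, a number $v$ with
$1\le nv\le2\lam^{-1/b}$, a number $L\ge1$ with $L\lam\to0$, and a constant $T\ge2$. In this
subsection, implicit constants do not depend on $L$ or $T$. Put
\[ i=\lfloor(L\lam)^{-1/b}\rfloor\,,\qquad
k=\Big\lceil\Big(\frac T{nv\lam^{2p}}\Big)^{1/(2pb-1)}\Big\rceil\,,\qquad
J=\{k+1,\dots,2k\}\,,\qquad I=\{1,i\}\cup J\,. \]
Then $2\le i\le\lam^{-1/b}\le k$, so $\pi_k\le\lam$, and
\begin{equation}\label{scales}
\pi_i\asymp L\lam\,,\qquad \pi_k\asymp T^{-b/(2pb-1)}\theta(\lam,v)\,,\qquad
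\frac kn\Big(\frac{\pi_k}\lam\Big)^{2p}\asymp\frac vT\,.
\end{equation}
Let $\fo=R\pi_i^rK_{\omega_i}$, and let the noise at $\omega_j$ be $N(0,\sigma_0^2)$ for $j\in I$.
\begin{itemize}
\item For $\M_{\rm reg}$, take $\nu=\nu_b$ and zero noise at all other points.
\item For $\M_{\rm iid}$, take $\nu(\{\omega_j\})=\pi_j$ for $j\in I\setminus\{1\}$, and put the
remaining mass on $\omega_1$.
\end{itemize}
In both cases $B$ has eigenvectors $K_{\omega_j}$ with eigenvalues $\nu_j=\nu(\{\omega_j\})$, and
\eqref{model} holds. The arguments below apply to both.

Let $n_j$ and $\bar y_j$ be the number and the mean of the training labels at $\omega_j$, and let
$n_j'$ and $\bar y_j'$ be those of the validation labels. By \eqref{range} and \eqref{scales},
$n\pi_{2k}$ grows at least like a positive power of $n$. By Chernoff's bound and a union bound,
with probability tending to one, the ratios $n_j/(n\nu_j)$ and $n_j'/(n\nu_j)$ are within
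$1/\log n$ of $1$ for all $j\le2k$ with $\nu_j>0$. We condition on such counts. For $j\in I$,
\[ \bar y_j=\fo(\omega_j)+\sigma_0Z_j/\sqrt{n_j}\,,\qquad
\bar y_j'=\fo(\omega_j)+\sigma_0Z_j'/\sqrt{n_j'}\,, \]
with independent standard normal $Z_j,Z_j'$. By orthonormality, for every $\lam'\in(0,1]$,
\[ f_\z^{\lam'}=\sum_{j\in I}F_{\lam'}(n_j/n)\,\bar y_jK_{\omega_j}\,,\qquad
\norm{e_{\lam'}}_s^2=\sum_{j\in I}\nu_j^{2s}e_{\lam'}(\omega_j)^2\,. \]

Since $n_i/n\asymp L\lam$, (F1) provides constants $c_1>0$ and $C_1\ge1$ such that
\begin{equation}\label{signal}
F_{L\lam}(n_i/n)\ge c_1\,,\qquad
F_{\lam'}(n_i/n)\le c_1/2\le\tfrac12\quad\text{for all }\lam'>C_1L\lam\,.
\end{equation}
With probability tending to one, $k/2\le\sum_{j\in J}Z_j^2\le2k$. On this event the coordinates in
$J$ give, by (F1) and \eqref{scales},
\begin{equation}\label{block}
\norm{e_{\lam'}}_s^2\gtrsim\pi_k^{2s-1}\,\frac kn\Big(\frac{\pi_k}{L\lam}\Big)^{2p}
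\gtrsim\frac{\Phi(\lam,v)}{TL^{2p}}\qquad\text{for all }\lam'\le C_1L\lam\,.
\end{equation}
It remains to show that the parameters in question do not exceed $C_1L\lam$.

\begin{proof}[Proof of Theorem \ref{thm:trade}(b)]
Take $\lam=\lam_\Delta$ if $\gamma>0$, and $\lam=\lo$ otherwise. Let $v=\lam^{2r+1}\ge\Delta$ and
$T=2$. By \eqref{phi}, $\Phi(\lam,v)=a_{n,\Delta}^2$. Since $nv\to\infty$, we have
$Z_1^2+Z_i^2\le nv$ with probability tending to one.

Consider a grid point in $[\lam,q\lam]$. Its squared approximation error in $L^2(\nu)$ is
$\lesssim v$, by (F3). The noise at $\omega_1$ and $\omega_i$ contributes
$\lesssim(Z_1^2+Z_i^2)/n\le v$. The noise on $J$ contributes $\lesssim v$, by (F1) and
\eqref{scales}. Thus
\begin{equation}\label{best}
\min_{\lam'\in\Lambda}\norm{e_{\lam'}}_\nu^2+\Delta\le C_2v\,.
\end{equation}
For $\lam'>C_1L\lam$, the coordinate $i$ and \eqref{signal} give
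\[ \norm{e_{\lam'}}_\nu\ge\sqrt{\pi_i}\,\big(\tfrac12R\pi_i^r-\sigma_0|Z_i|/\sqrt{n_i}\big)
\ge(cL^{r+1/2}-C)\sqrt v\,. \]
Choose $L=C_3A_n^{1/(2r+1)}$ with $C_3$ large. Then $L\lam\to0$, and no $\lam'>C_1L\lam$ is
$(A_n,\Delta)$-efficient. The claim follows from \eqref{block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}(c)]
We superpose the previous constructions along sample sizes $N_1<N_2<\dots$, with the marginal
$\nu_b$. At stage $l$, use $n=N_l$ and $L_l=C_3(4^lA)^{1/(2r+1)}$, and denote the resulting indices
by $i_l,k_l,J_l$. Choose $N_l$ recursively, so large that $L_l\lam\le2^{-b}/l$,
$L_l^p\le\tau_{N_l}$ and, for $l\ge2$,
\[ i_l>2k_{l-1}\,,\qquad l\,k_{l-1}\le N_l\Delta_{N_l}\,,\qquad
l\,N_{l-1}\sum_{j\ge i_l}\pi_j\le1\,. \]
Let $\fo=R\sum_l2^{-l}\pi_{i_l}^rK_{\omega_{i_l}}$, with $N(0,\sigma_0^2)$ noise on
$\bigcup_lJ_l$ and zero noise elsewhere. This distribution belongs to $\M_{\rm reg}$.

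Let $n=N_l$. With probability at least $1-1/l$, no point of a later stage is sampled. These stages
then add at most $R^2/n$ to the squared prediction error. At a grid point in $[\lam,q\lam]$, the
stages up to $l$ have total squared approximation error $\lesssim v$, by (F3). The noise of the
earlier stages contributes a quantity with conditional mean $\lesssim k_{l-1}/n\le v/l$. Hence
\eqref{best} holds with probability tending to one, with $C_2$ independent of $l$ and $C_3$.

For $\lam'>C_1L_l\lam$, the coordinate $i_l$ gives
$\norm{e_{\lam'}}_\nu^2\ge c\,4^{-l}L_l^{2r+1}v$. This exceeds $AC_2v$ if $C_3$ is large. The bound
\eqref{block} is unchanged, and it proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ho}(b)]
Take $\lam=\lam_0$, $L=1$ and $v=\lam_0^{2r+1}+1/n$. Up to a term that does not depend on $\lam'$,
we have $\V(\lam')=\sum_{j\in I}H_j(\lam')$, where
\[ H_j(\lam')=\frac{n_j'}n\big(F^2\bar y_j^2-2F\bar y_j\bar y_j'\big)\,,\qquad
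F=F_{\lam'}(n_j/n)\,. \]
Let $F_0=F_{\lam_0}(n_j/n)$, so that $F\le F_0\le1$ for $\lam'\in\Lambda$. If
$0\le\bar y_j\le\bar y_j'$, then
\begin{equation}\label{gain}
H_j(\lam')-H_j(\lam_0)=\frac{n_j'}n(F_0-F)\,\bar y_j\big(2\bar y_j'-(F_0+F)\bar y_j\big)
\ge\frac{n_j'}n(F_0-F)^2\bar y_j^2\,.
\end{equation}
Let $\mathcal E$ be the event that $Z_j\ge\frac1{20}$ and $Z_j'\ge Z_j\sqrt{n_j'/n_j}$ for both
$j\in\{1,i\}$. Its conditional probability tends to
$\frac14\PP(Z_1\ge\frac1{20})^4>\frac1{80}$. On $\mathcal E$, \eqref{gain} applies to $j=1$ and
$j=i$, and $\frac{n_i'}n\bar y_i^2\gtrsim\pi_i^{2r+1}+1/n\gtrsim v$. By \eqref{signal}, there is
$c_2>0$, independent of $T$, such that
\[ (H_1+H_i)(\lam')-(H_1+H_i)(\lam_0)\ge c_2v\qquad
\text{for all }\lam'\in\Lambda\text{ with }\lam'>C_1\lam_0\,. \]

Let $H_J=\sum_{j\in J}H_j$. The products $\bar y_j\bar y_j'$, $j\in J$, are independent and
centered. Given the counts, (F1) and \eqref{scales} therefore yield
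\[ \E\max_{\lam'\in\Lambda}|H_J(\lam')|
\lesssim\sum_{\lam'\in\Lambda}\Big[\frac kn\Big(\frac{\pi_k}{\lam'}\Big)^{2p}
+\frac{\sqrt k}n\Big(\frac{\pi_k}{\lam'}\Big)^p\Big]
\lesssim\frac vT+\sqrt{\frac v{Tn}}\lesssim\frac v{\sqrt T}\,. \]
Fix $T$ so large that $\max_\Lambda|H_J|<c_2v/2$ with conditional probability at least $0.9$. This
event is conditionally independent of $\mathcal E$. On their intersection, every minimizer of $\V$
is at most $C_1\lam_0$. By \eqref{block} and \eqref{phi}, with probability at least
$0.9/80-o(1)>1/100$,
\[ \norm{e_{\hat\lam_\ho}}_s^2\ge c\,\Phi(\lam_0,v)
\ge\frac c2\Big(a_n^2(\lo/\lam_0)^\gamma+n^{-1}\lam_0^{-2p\alpha}\Big)\,. \]
Of Assumption \ref{ass:filter}, this argument used only (F1).

If $\gamma<0$, we also need the lower bound $ca_n$. By \eqref{oracle}, $\hat\lam_\ho$ is
$(2,\lo^{2r+1})$-efficient with probability at least $\frac12$, so this bound follows from Theorem
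\ref{thm:trade}(b) with $\Delta=\lo^{2r+1}$. For each $n$, use whichever of the two distributions
gives the larger bound.
\end{proof}

\section{Auxiliary Inequalities}

\begin{prop}[Bernstein; see {\cite[Theorem 2.10]{BLM}}]\label{prop:bern}
Let $W_1,\dots,W_n$ be independent real random variables with
$\frac1n\sum_i\E|W_i|^k\le\frac12k!\,Vc^{k-2}$ for all integers $k\ge2$. For every $y>0$, with
probability at least $1-2e^{-y}$,
\[ \Big|\frac1n\sum_{i=1}^n(W_i-\E W_i)\Big|\le\sqrt{\frac{2Vy}n}+\frac{cy}n\,. \]
\end{prop}

\begin{prop}[Cordes; see \cite{Fu}]\label{prop:cordes}
For bounded positive operators $S_1,S_2$ on a Hilbert space and $a\in[0,1]$,
$\norm{S_1^aS_2^a}\le\norm{S_1S_2}^a$.
\end{prop}

\end{document}
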